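# SGD without replacement under constraints: the feasible set decides the rate

Claude

*Autonomous unpublished manuscript*

## Abstract

On a strongly convex average of $n$ smooth functions, $T$ steps of SGD without replacement (SGDo) reach squared error $\tilde O(n/T^2)$, against $\Theta(1/T)$ for SGD with replacement. Projecting onto a convex set after every step leaves the rates of gradient descent and of with-replacement SGD unchanged. We show that it can erase the entire advantage of SGDo. Over general convex sets, the worst-case rate is $\tilde\Theta(1/T)$, and the lower bound holds for a planar quadratic under every data order and all step sizes up to $1/L$. On the positive semidefinite cone, we prove matching bounds with a new exponent: the rate is $\tilde\Theta(\min\{1/T,\ n^{2/3}/T^{4/3}\})$. Every exponent of $T$ in $(1,2]$ is the exact exponent of some fixed three-dimensional problem. On the positive side, the rate $\tilde O(n/T^2)$ survives on every fixed polyhedron. It also survives on every semialgebraic convex set, for almost every linear perturbation of the objective.

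## 1 Introduction

Many learning problems minimize an average of losses over a closed convex set $C$:
$$\min_{x\in C}\ F(x):=\frac1n\sum_{i=1}^n f_i(x).$$
The standard stochastic method for such problems takes a gradient step on one component and then projects,
$$x_t=\Pi_C\big(x_{t-1}-\alpha_t\nabla f_{i_t}(x_{t-1})\big).\tag{1}$$
SGD with replacement draws the indices $i_t$ independently. SGD without replacement (SGDo) reads them from a fresh random permutation in every pass over the data.

Without constraints, the comparison between the two is well understood. For smooth components and strongly convex $F$, sampling with replacement gives the rate $1/T$, whereas SGDo gives $\tilde O(n/T^2)$ [1]. Rajput, Gupta and Papailiopoulos [2] proved that the latter is tight for constant step sizes, and that quadratics enjoy the faster rate $\tilde O(1/T^2+n^2/T^3)$. Their hard function has a jump in curvature at its minimizer. The fluctuations within an epoch meet a stiffer wall on one side than on the other, and so they fail to cancel. This makes SGDo sensitive to a feature that does not affect the rates of gradient descent or of with-replacement SGD.

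A constraint is an infinitely stiff wall, and an active constraint passes through the minimizer. This raises the question of whether the advantage of sampling without replacement survives a projection. To our knowledge, the available guarantees for (1) with active constraints are no better than $1/T$, and it was unknown whether the analysis or the algorithm is at fault.

| Feasible set | Upper bound | Lower bound |
|---|---|---|
| $\mathbb R^d$ | $\tilde O(n/T^2)$, [1] | $\Omega(n/T^2)$, [2] |
| A fixed polyhedron | $\tilde O(n/T^2)$, Thm. 1 | attained, Thm. 3 with $\gamma=0$ |
| Semialgebraic, generic objective | $\tilde O(n/T^2)$, Thm. 1 | not claimed |
| Positive semidefinite cone | $\tilde O(\min\{1/T,\ n^{2/3}/T^{4/3}\})$, Thm. 1 | matching, Cor. 1 |
| Power cone, objective (6) | $\tilde O(\min\{1/T,\ (n/T^2)^{1/(1+\gamma)}\})$, Thm. 3 | matching, Thm. 3 |
| Worst convex set | $\tilde O(1/T)$, essentially known | $\Omega(1/T)$, Thm. 2 |

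*Table 1: Rates of projected SGDo in $n$ and $T$. The notation $\tilde O$ suppresses logarithms.*

**Our Contributions:** We show that the answer depends on the geometry of $C$, as summarized in Table 1. In general the advantage does not survive, even when $C$ contains the unconstrained minimizer. Under a semidefinite constraint, SGDo gains nothing in the worst case during its first $n$ epochs, and afterwards it converges as $T^{-4/3}$ instead of $T^{-2}$. For polyhedra, and for generic problems on any set defined by polynomial inequalities, we recover the unconstrained rate $\tilde O(n/T^2)$.

The upper bounds have two steps. Iterate coupling first replaces the objective by an isotropic quadratic, which retains only the set $C$ and the component gradients at the optimum. We then control the accumulated projections along each trajectory, with an energy adapted to the set. For the lower bounds, we use cones whose normals all lean in one direction. Every projection pushes the iterate in that direction, and no ordering of the data can cancel these pushes.

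## 2 Related Work

**Unconstrained SGDo.** Besides [1, 2], finite-time upper and lower bounds appear in [3–7]. Li [8] recently extended the fast quadratic rate to objectives with a Lipschitz Hessian. See [9] for a survey.

**Constraints and regularizers.** Nagaraj et al. [1] formulate SGDo with a projection, and stability arguments show that it matches with-replacement rates [1, 10]. Theorem 2 shows that their faster rate $\tilde O(n/T^2)$ cannot hold uniformly over constraint sets. Mishchenko et al. [11] observed that a proximal step in every iteration interferes with the usual epoch analysis, and proposed one such step per epoch. For that method, the bounds in [8, 11, 12] contain a term of order $\|\nabla F(x^*)\|^2n^2/T^2$, which is necessary for composite problems [8]. Theorem 1(b,d) improves on this term by a factor of $n$. Qiu et al. [13] study a different update, based on the normal map, for nonconvex problems.

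**Tools.** The coupling we use comes from [1], in the direct form given in [2]. Our comparison process extends the unconstrained auxiliary sequence of [5]. Iteration (1) is a discrete reflection (Skorokhod) problem. The square-root estimate in Section 4.2 is analogous to Tanaka's [14]. Our polyhedral lemma adapts the known Lipschitz continuity of polyhedral reflection maps and the Lyapunov argument behind it [15, 16]. The use of Verdier stratifications for stochastic algorithms is due to Davis, Drusvyatskiy and Jiang [17]. Generic nondegeneracy results of the kind we need appear in [17, 18].

## 3 Preliminaries and Notation

We run $K$ epochs on $n\ge2$ components, so $T=nK$. Unless stated otherwise, the epochs use independent uniform permutations. We write $x^*$ for the minimizer of $F$ over $C$. Symmetric matrices carry the Frobenius norm.

**Assumption 1** (Convex, Smooth Components). Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.

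**Assumption 2** (Strong Convexity). $F$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.

**Assumption 3** (Feasible Start). $C$ is closed and convex, $x_0\in C$, and $\|x_0-x^*\|\le D$.

**Assumption 4** (Gradients at the Optimum). $\|\nabla f_i(x^*)\|\le G$ for all $i$, where $G>0$.

A vector $N$ is an *inward normal* at $y\in C$ if $\langle N,x-y\rangle\ge0$ for all $x\in C$. For example, $\nabla F(x^*)$ is an inward normal at $x^*$, and $\Pi_C(x)-x$ is one at $\Pi_C(x)$.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. We use the following stratification theorem [19, 20].

> A semialgebraic set $C$ has a finite partition into semialgebraic $C^2$ submanifolds, called strata, with the following property. Each point of each stratum $M$ has a neighborhood $U$ and a constant $c$ such that
> $$\operatorname{dist}(\tau,\mathcal T_y)\le c\,\|y-p\|\,\|\tau\|\qquad\text{for all }p\in M\cap U,\ \tau\in\mathcal T_p,\ y\in C\cap U.\tag{2}$$
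> Here $\mathcal T_y$ is the tangent space at $y$ of the stratum containing $y$.

Fix such a partition. Inward normals at $y$ are orthogonal to $\mathcal T_y$. We call the problem *nondegenerate* if $\nabla F(x^*)$ lies in the interior, relative to $\mathcal T_{x^*}^\perp$, of the cone of inward normals at $x^*$. This is a strict complementarity condition.

## 4 SGDo Rates under Constraints

**Theorem 1.** *Under Assumptions 1–4, run (1) with*
$$\alpha=\frac{64\log T}{\mu T},\qquad K\ge384\,\kappa^{3/2}\log T.\tag{3}$$
*Then, for a universal constant $c$,*
$$\mathbb E\|x_T-x^*\|^2\le\frac{2D^2}{T^2}+\frac{c\,\kappa G^2\log^3T}{\mu^2}\cdot\rho,$$
*where $\rho$ can be chosen as follows.*

*(a) For every $C$, $\rho=1/T$.*

*(b) If $C$ is a polyhedron, $\rho=c_C\,n/T^2$. The constant $c_C$ depends only on the normals of the defining inequalities.*

*(c) If $C$ is the cone of $m\times m$ positive semidefinite matrices,*
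$$\rho=m^2\min\Big\{\Big(\frac n{T^2}\Big)^{2/3},\ \Big(1+\frac1\omega\Big)\frac n{T^2}\Big\},\qquad \omega:=\frac{\lambda_{\min}\big(\mu x^*+\nabla F(x^*)\big)}{G}\ge0,$$
*with $1/0=\infty$.*

*(d) If $C$ is semialgebraic and the problem is nondegenerate, $\rho=c_*\,n/T^2$. The constant $c_*$ depends only on the stratified set $C$ and on $x^*$, $\nabla F(x^*)$, $G$ and $\mu$. For any given components, the problem with components $f_i+\langle\lambda,\cdot\rangle$ is nondegenerate for Lebesgue-almost every $\lambda\in\mathbb R^d$.*

Part (a) follows from known ideas and is included for completeness. Part (b) and the first bound in (c) need no nondegeneracy: they hold uniformly over all objectives that satisfy the assumptions.

### 4.1 Sketch of proof for Theorem 1

Rescale the problem by setting
$$\tilde C=\frac\mu G(C-x^*),\qquad g_i=\frac{\nabla f_i(x^*)}G,\qquad z=\frac1n\sum_ig_i,\qquad a=\alpha\mu.$$
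The *model process* is SGDo on the functions $\frac12\|y\|^2+\langle g_i,y\rangle$, started at the optimum and run with the same indices as (1):
$$y_0=0,\qquad y_t=\Pi_{\tilde C}\big((1-a)y_{t-1}-ag_{i_t}\big).$$
Let $\Gamma=\max_{t\le T}\mathbb E\|y_t\|^2$. The first lemma shows that $\Gamma$ governs the error of SGDo.

**Lemma 1.** *Under the hypotheses of Theorem 1,*
$$\mathbb E\|x_T-x^*\|^2\le\frac{2D^2}{T^2}+\frac{c\,\kappa G^2}{\mu^2}(\Gamma+a^2).$$
*Conversely, if $x_0=x^*$, then $\max_{t\le T}\mathbb E\|x_t-x^*\|^2\ge G^2\Gamma/(9\kappa^2\mu^2)$. Moreover, $\Gamma\le5a$ for every $C$.*

Next we isolate the sampling noise. Define
$$s_0=0,\qquad s_t=(1-a)s_{t-1}+a(g_{i_t}-z),\qquad b=\max_{t\le T}\|s_t\|.$$
The vectors $g_{i_t}-z$ sum to zero over each epoch, which keeps $b$ small.

**Lemma 2.** $\mathbb E\,b^2=O(a^2n\log T)=O(n\log^3T/T^2)$.

It remains to determine how much the projections can amplify $b$.

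**Lemma 3.** *For every index sequence and every $t\le T$:*

- *In cases (b) and (d), $\|y_t\|\le c\,b$, with $c$ depending only on the quantities listed in Theorem 1.*
- *In case (c), $\|y_t\|\le10\,m\,\theta$, where $\theta=\max\{b,\ \min\{b^{2/3},\,b/\sqrt\omega\}\}$.*

Squaring these bounds and applying Jensen's inequality and Lemma 2 bounds $\Gamma$. Lemma 1 then gives the rates in Theorem 1. Appendix A proves the three lemmas and the genericity statement.

### 4.2 Projections do not cancel over an epoch

Define $N_t$ by $y_t=(1-a)y_{t-1}-ag_{i_t}+aN_t$. It is an inward normal at $y_t$, and $z$ is an inward normal at $0$. By induction $\|y_t\|\le1$. Since $y_{t-1}$ is feasible, $\|N_t\|\le\|y_{t-1}+g_{i_t}\|\le2$. The centered iterate $e_t=y_t+s_t$ satisfies
$$e_t=(1-a)e_{t-1}+a(N_t-z).$$
The noise has disappeared from this recursion, but it still determines which normals occur.

We will repeatedly use the implication
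$$\xi_t=(1-a)\xi_{t-1}+ah_t\quad\Longrightarrow\quad\|\xi_t\|^2\le(1-a)\|\xi_{t-1}\|^2+2a\langle h_t,\xi_t\rangle,\tag{4}$$
which follows by expanding $\|\xi_t-ah_t\|^2$. Since $\langle N_t,y_t\rangle\le0$, it gives
$$\|e_t\|^2\le(1-a)\|e_{t-1}\|^2+2a\big(3b-\langle z,y_t\rangle\big).\tag{5}$$
As $\langle z,y_t\rangle\ge0$, we get $\|e_t\|\le\sqrt{6b}$ on every convex set. Lemma 3 improves this square root by applying (4) to selected parts of $e_t$. On the semidefinite cone, for example, a point and its normal have zero matrix product, and this lets us treat each column separately.

## 5 Lower Bounds for General and Semidefinite Constraints

In this section $n$ is even, and $\varepsilon_1,\dots,\varepsilon_n$ are signs, half of them $+1$ and half $-1$. All instances have $L=\mu=1$ and $x^*=0$.

**Theorem 2.** *Let*
$$C=\{(v,w):|w|\le v/\sqrt{2T}\},\qquad f_i(x)=\tfrac12\|x\|^2+\varepsilon_iw,\qquad x_0=(1,0).$$
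*For every index sequence and all step sizes $\alpha_t\in[0,1]$, every convex combination $\hat x$ of $x_0,\dots,x_T$ satisfies*
$$\|\hat x-x^*\|^2\ge\frac1{8T}.$$

Here $F=\frac12\|x\|^2$, so the constraint does not change the solution. Without the projection, SGDo would converge at the rate $\tilde O(1/T^2+n^2/T^3)$ [2]. The iterates stay in the unit ball, so bounded-domain and bounded-gradient assumptions do not rule out the example.

The set in Theorem 2 depends on $T$. For examples that do not, fix $\gamma\in[0,1)$ and take the power cone
$$C_\gamma=\{(u,v,w):u,v\ge0,\ |w|\le\sqrt2\,u^\gamma v^{1-\gamma}\},$$
with the convention $u^0=1$, together with
$$f_i(x)=\tfrac12\|x\|^2+u+\varepsilon_iw,\qquad x_0=(0,1,0).\tag{6}$$

**Theorem 3.** *There is $c_\gamma>0$ such that, for all even $n$, all $K\ge1$, and every deterministic schedule $\alpha_t\in[0,1]$, SGDo on (6) over $C_\gamma$ satisfies*
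$$\mathbb E\|x_T-x^*\|^2\ge c_\gamma\min\Big\{\frac1T,\ \Big(\frac n{T^2}\Big)^{\frac1{1+\gamma}}\Big\}.$$
*The same holds for any random order whose law is invariant under relabeling the components. For SGDo with the parameters (3), the bound is attained up to logarithmic factors.*

The lower bound therefore also covers shuffling once, and reshuffling every few epochs. For fixed $n$, the exponent $2/(1+\gamma)$ of $T$ takes every value in $(1,2]$. The cone $C_0$ is polyhedral, and $C_{1/2}$ is isometric to the cone of $2\times2$ positive semidefinite matrices.

**Corollary 1.** *Fix $m\ge2$ and treat $L,\mu,G,D$ as constants. For $K$ as in (3), the worst-case error of optimally scheduled SGDo on the $m\times m$ positive semidefinite cone, with step sizes in $[0,1/\mu]$, is*
$$\tilde\Theta\Big(\min\Big\{\frac1T,\ \frac{n^{2/3}}{T^{4/3}}\Big\}\Big).$$

The proofs are in Appendices B–D. Here is the intuition for the exponent $4/3$. The linear term $u$ presses the iterate against the boundary $u=w^2/(2v)$. Within an epoch, $w$ fluctuates by about $b\approx\sqrt n/T$. The inward normal at such a point has a $v$-component of order $(b/v)^2$, which is positive for either sign of $w$. Strong convexity pulls back with force $v$. The two balance when $v^3\approx b^2$, that is, when $v^2\approx(n/T^2)^{2/3}$.

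### 5.1 Discussion on possible improvements

Our bounds match in $n$ and $T$ up to logarithms. We do not claim that the dependence on $\kappa$ or $m$ is optimal. Our constant $c_C$ can be exponential in the dimension, although Theorem 2 shows that some dependence on the polyhedron is necessary. The lower bounds concern iteration (1). They do not apply to methods that project once per epoch or that use variance reduction.

## 6 Conclusions and Future Work

Sampling without replacement helps because gradient noise cancels over an epoch. The projections triggered by that noise need not cancel. They preserve the rate $n/T^2$ on a fixed polyhedron and at nondegenerate solutions, lower the exponent to $4/3$ on the semidefinite cone, and remove the whole advantage on the worst convex sets.

Two questions remain. One is to find the exponent for degenerate problems on affine slices of the semidefinite cone. The other is to obtain the corresponding classification for proximal steps, where the nuclear norm is the natural first case.

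## Appendix A: Proof of Theorem 1

We write $\operatorname{avg}_t(h)=\sum_{r=1}^ta(1-a)^{t-r}h_r$. These weights sum to at most one.

### A.1 Proof of Lemma 1

After rescaling, we may assume $x^*=0$ and $\mu=G=1$, so that $\alpha=a$ and $L=\kappa$. Condition (3) and $n\ge2$ give
$$anL\le\tfrac16,\qquad aL\le\tfrac1{12},\qquad a^2L^3\le\tfrac1{144}.$$

**Coupling.** Fix $t$ and draw $j$ uniformly from $\{1,\dots,n\}$, independently of the run. Form a second run $x'$ by exchanging the labels $i_t$ and $j$ in the current epoch. The modified permutation is uniform, so $(x'_{t-1},j)$ has the same law as $(x_{t-1},i_t)$.

If $j$ was not used earlier in this epoch, then $x'_{t-1}=x_{t-1}$. Otherwise it was used at some time $r<t$, and this is the only step before $t$ at which the indices differ. Every update map is nonexpansive because $a\le2/L$. Hence
$$\|x'_{t-1}-x_{t-1}\|\le a\|\nabla f_j(x_{r-1})-\nabla f_{i_t}(x_{r-1})\|.\tag{7}$$
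Let $H$ be the maximum of $1+L\|x_k\|$ from the start of the epoch through time $t-1$. Each step in this range has length at most $aH$, so $H\le1+L\|x_{t-1}\|+anLH$. Thus $H\le2(1+L\|x_{t-1}\|)$, and (7) gives
$$\|x'_{t-1}-x_{t-1}\|^2\le32a^2(1+L^2\|x_{t-1}\|^2).$$

Put $B_i(x)=f_i(x)-f_i(0)-\langle g_i,x\rangle$. This function is nonnegative and $L$-smooth, so $\|\nabla B_i\|^2\le2LB_i$. It follows that $B_i(x)\le2B_i(x')+L\|x-x'\|^2$. Also $\frac1n\sum_iB_i(x)\ge\frac12\|x\|^2$. Therefore
$$\begin{aligned}\mathbb EB_{i_t}(x_{t-1})=\mathbb EB_j(x'_{t-1})&\ge\tfrac14\mathbb E\|x_{t-1}\|^2-16La^2\big(1+L^2\mathbb E\|x_{t-1}\|^2\big)\\&\ge\tfrac18\mathbb E\|x_{t-1}\|^2-16La^2.\end{aligned}\tag{8}$$

**Comparison.** Let $\Delta_t=x_t-y_t$, $q=\nabla B_{i_t}(x_{t-1})$ and $p=\langle q,x_{t-1}\rangle$. Convexity gives $p\ge B_{i_t}(x_{t-1})$, and cocoercivity gives $\|q\|^2\le Lp$. Dropping the subscript $t-1$,
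$$\|\Delta_t\|^2\le\|\Delta-a(q-y)\|^2\le\|\Delta\|^2-2ap+2a\langle q,y\rangle+2a\langle y,\Delta\rangle+2a^2\|q\|^2+2a^2\|y\|^2.$$
We bound three of the terms by
$$2\langle q,y\rangle\le\tfrac p2+2L\|y\|^2,\qquad 2\langle y,\Delta\rangle\le\tfrac1{32}\|\Delta\|^2+32\|y\|^2,\qquad 2a\|q\|^2\le\tfrac p2.$$
Taking expectations and using (8) with $\|x\|^2\ge\frac12\|\Delta\|^2-\|y\|^2$, we obtain
$$\mathbb E\|\Delta_t\|^2\le\big(1-\tfrac a{32}\big)\mathbb E\|\Delta_{t-1}\|^2+35La\Gamma+16La^3.$$
Since $e^{-aT/32}=T^{-2}$ and $\|x_T\|^2\le2\|\Delta_T\|^2+2\|y_T\|^2$, unrolling proves the first claim.

**Converse.** Write $\Delta-a(q-y)=(1-a)\Delta-a(q-x)$. This gives $\|\Delta_t\|\le(1-a)\|\Delta_{t-1}\|+2aL\|x_{t-1}\|$. If $x_0=0$, Minkowski's inequality yields $\Gamma\le(1+2L)^2\max_t\mathbb E\|x_t\|^2$, which is the second claim.

**General sets.** For the model process, (7) gives $\|y'_{t-1}-y_{t-1}\|\le2a$. Hence
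$$\mathbb E\langle g_{i_t},y_{t-1}\rangle=\mathbb E\langle g_j,y'_{t-1}\rangle\ge\mathbb E\langle z,y_{t-1}\rangle-2a\ge-2a.$$
Expanding $\|y_t\|^2\le\|(1-a)y_{t-1}-ag_{i_t}\|^2$ now gives $\mathbb E\|y_t\|^2\le(1-a)\mathbb E\|y_{t-1}\|^2+5a^2$. So $\Gamma\le5a$. ∎

### A.2 Proof of Lemma 2

Let $S_t=\sum_{r\le t}(g_{i_r}-z)$. Summation by parts gives $s_t=a(S_t-\operatorname{avg}_{t-1}(S))$, so $b\le2a\max_t\|S_t\|$.

Completed epochs contribute zero to $S_t$, so $S_t$ is a centered prefix sum of one uniform permutation. Distinct terms have nonpositive expected inner product, and thus $\mathbb E\|S_t\|^2\le n$. A transposition changes $\|S_t\|$ by at most $2$. The Doob martingale that reveals the permutation entry by entry therefore has increments bounded by $2$. Azuma's inequality gives
$$\mathbb P(\|S_t\|>\sqrt n+u)\le e^{-u^2/(8n)}.$$
A union bound over $t$ and integration give $\mathbb E\max_t\|S_t\|^2=O(n\log T)$. ∎

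### A.3 Proof of Lemma 3 for polyhedra

If $b=0$, then (5) gives $y_t=0$. We assume $b>0$ in A.3–A.5.

Let $A$ be the finite set of unit inward normals of the defining inequalities. The vector $N_t$ is a nonnegative combination of those $\nu\in A$ that are active at $y_t$, and these satisfy $\langle\nu,y_t\rangle\le0$. Likewise, $z$ is a nonnegative combination of those active at $0$, and these satisfy $\langle\nu,y_t\rangle\ge0$. Hence
$$N_t-z\ \text{ is a nonnegative combination of vectors }\nu\in\pm A\text{ with }\langle\nu,e_t\rangle\le b.\tag{9}$$

Let $\mathcal V$ be the family of spans of subsets of $A$, including $\{0\}$. Choose $\sigma>0$ such that $\operatorname{dist}(\nu,V)\ge\sigma$ whenever $V\in\mathcal V$ and $\nu\in A\setminus V$. Define
$$r_0=0,\qquad r_{k+1}^2=r_k^2+\frac{(r_k+2)^2}{\sigma^2},\qquad\Psi(e)=\max_{V\in\mathcal V}\big\{\operatorname{dist}(e,V)^2+r_{\dim V}^2b^2\big\}.$$

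Let $V$ attain the maximum at $e_t$, let $k=\dim V$, and let $P$ be the orthogonal projection onto $V^\perp$. Comparing $V$ with $\{0\}$ gives $\|e_t-Pe_t\|\le r_kb$. For $\nu\in\pm A$ outside $V$, comparing $V$ with $V+\mathbb R\nu$ gives
$$\frac{\langle\nu,Pe_t\rangle^2}{\|P\nu\|^2}\ge(r_{k+1}^2-r_k^2)b^2,\qquad\text{so}\qquad|\langle\nu,Pe_t\rangle|\ge(r_k+2)b.$$
If this $\nu$ occurs in (9), then also $\langle\nu,Pe_t\rangle\le(r_k+1)b$, which forces $\langle\nu,Pe_t\rangle<0$. For $\nu\in V$ the inner product is zero.

Thus $\langle N_t-z,Pe_t\rangle\le0$, and (4) gives $\|Pe_t\|\le\|Pe_{t-1}\|$. Consequently $\Psi(e_t)\le\Psi(e_{t-1})$. We conclude that $\|e_t\|^2\le\Psi(e_t)\le\Psi(0)\le r_d^2b^2$, and so $\|y_t\|\le(r_d+1)b$. ∎

### A.4 Proof of Lemma 3 for the semidefinite cone

Put $X=\mu x^*/G$ and $Y_t=X+y_t$. The matrices $X,z,Y_t,N_t$ are positive semidefinite, and
$$zX=0,\qquad N_tY_t=0.$$
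Choose a common orthonormal eigenbasis $q_1,\dots,q_m$ of $X$ and $z$, with respective eigenvalues $\chi_j$ and $\zeta_j$. Then $\chi_j\zeta_j=0$ and $\chi_j+\zeta_j\ge\omega$. The definition of $\theta$ gives $b\le\theta$ and $b^2\le\theta^2(\theta+\omega)$. Considering the cases $\chi_j=0$ and $\zeta_j=0$ separately, we get
$$\frac{b^2}{\theta+\chi_j}\le\theta(\theta+\zeta_j).\tag{10}$$
Define
$$E_t=e_t-\theta I,\qquad\Phi_j=\max_{0\le t\le T}\|E_tq_j\|^2,\qquad R^2=\sum_j\Phi_j.$$
Note that $\|E_t\|\le R$ for every $t$.

**One column.** Fix $j$ and drop it from the notation. Let $\nu_t=q^\top N_tq$ and $\eta_t=q^\top e_tq$. Since $0\preceq N_t\preceq2I$, we have $\|N_tq\|^2\le2\nu_t$. Using $e_t=Y_t-X+s_t$ and $N_tY_t=0$,
$$\langle N_tq,E_tq\rangle=\langle N_tq,s_tq\rangle-(\chi+\theta)\nu_t\le b\sqrt{2\nu_t}-(\chi+\theta)\nu_t\le\frac{b^2}{2(\chi+\theta)}.$$
The column satisfies $E_tq=(1-a)E_{t-1}q+a\big(N_tq-(\zeta+\theta)q\big)$. By (4) and (10),
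$$\|E_tq\|^2\le(1-a)\|E_{t-1}q\|^2+a(\theta+\zeta)(3\theta-2\eta_t).$$
If the maximum $\Phi$ is attained at time $0$, it equals $\theta^2$, and both bounds on $\Phi_j$ below hold. Otherwise, at a maximizing time $t$,
$$0\le\Phi\le(\theta+\zeta)(3\theta-2\eta_t).\tag{11}$$

**Columns with $\zeta_j=0$.** Since $|\eta_t-\theta|\le\sqrt{\Phi_j}$, inequality (11) gives $\Phi_j\le\theta^2+2\theta\sqrt{\Phi_j}$. Hence $\Phi_j\le6\theta^2$.

**Columns with $\zeta_j>0$.** Here $\chi_j=0$. At the maximizing time, (11) gives $\eta_t\le\frac32\theta$, so $q_j^\top Y_tq_j\le\frac52\theta$.

Let $P$ be the orthogonal projection onto the range of $z$. By the symmetry of $E_t$ and the previous case,
$$\|(I-P)E_tq_j\|^2\le\sum_{k:\,\zeta_k=0}\|E_tq_k\|^2\le6m\theta^2.$$
Because $PXP=0$, the matrices $PE_tP$ and $PY_tP$ differ by at most $2\theta$ in operator norm. Thus $0\preceq PY_tP\preceq(R+2\theta)I$, and
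$$\|PE_tq_j\|^2\le2\|PY_tPq_j\|^2+8\theta^2\le2(R+2\theta)\,q_j^\top Y_tq_j+8\theta^2\le5\theta R+18\theta^2.$$
Adding the two parts gives $\Phi_j\le5\theta R+24m\theta^2$.

**Conclusion.** Summing over $j$ gives $R^2\le5m\theta R+24m^2\theta^2$, so $R\le8m\theta$. Finally,
$$\|y_t\|\le R+\sqrt m\,\theta+b\le10m\theta.\qquad∎$$

### A.5 Proof of Lemma 3 for nondegenerate problems

Let $M$ be the stratum of $\tilde C$ through $0$. Let $P$ be the orthogonal projection onto $\mathcal T_0$, and put $Q=I-P$. Constants in this subsection depend only on the stratified set $\tilde C$ and on $z$.

**Normal directions.** By nondegeneracy, there is $\sigma>0$ such that $z-\sigma h$ is an inward normal at $0$ for all $h\in\mathcal T_0^\perp$ with $\|h\|\le1$. Thus $\langle z,y\rangle\ge\sigma\|Qy\|$ on $\tilde C$. Unrolling (5) gives
$$\|y_t\|\le\sqrt{6b}+b,\qquad\operatorname{avg}_t(\|Qy\|)\le3b/\sigma.\tag{12}$$

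**A local estimate.** We claim that, for all $y\in\tilde C$ close enough to $0$ and every inward normal $N$ at $y$ with $\|N\|\le2$,
$$\|PN\|\le c\|y\|,\qquad\langle N,Py\rangle\le c\|Qy\|\|Py\|+\tfrac1{16}\|Py\|^2.\tag{13}$$
The first inequality follows from (2) with $p=0$, because $N\perp\mathcal T_y$.

For the second, write $M$ locally as the graph of a $C^2$ map $\varphi$ from $\mathcal T_0$ to $\mathcal T_0^\perp$, with $\varphi(0)=0$ and $D\varphi(0)=0$. Put $h=Py$. The vector $\tau=h+D\varphi(h)h$ is tangent to $M$ at $h+\varphi(h)$. So (2) gives
$$\langle N,\tau\rangle\le c(\|Qy\|+\|h\|^2)\|h\|.$$
Also, $\tau-h=D^2\varphi(0)[h,h]+o(\|h\|^2)$. Every inward normal $N_0$ at $0$ satisfies $\langle N_0,D^2\varphi(0)[h,h]\rangle\ge0$, since $0$ minimizes $\langle N_0,\cdot\rangle$ on $M$.

As $y\to0$, every limit point of the bounded vectors $N$ is such an $N_0$. By compactness, $\langle N,\tau-h\rangle\ge-o(1)\|h\|^2$ uniformly as $y\to0$. Subtracting this from the bound on $\langle N,\tau\rangle$ and shrinking the neighborhood proves (13).

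**Tangent directions.** By (12), there is $b_0>0$ such that (13) applies to all $y_t$ when $b\le b_0$. If $b>b_0$, then $\|y_t\|\le1\le b/b_0$ and we are done.

Assume $b\le b_0$ and put $R=\max_t\|Pe_t\|$. Then $\|Py_t\|\le R+b$. Since $Pz=0$, (13) gives
$$\langle P(N_t-z),Pe_t\rangle=\langle N_t,Py_t\rangle+\langle PN_t,s_t\rangle\le\tfrac1{16}(R+b)^2+c'(R+b)(b+\|Qy_t\|).$$
Apply (4) to $Pe_t$, unroll, and use (12). This yields $R^2\le\frac18(R+b)^2+c''b(R+b)$, so $R=O(b)$.

**Conclusion.** Take a time $t\ge1$ at which $\|e_t\|$ is maximal. Then (5) forces $\langle z,y_t\rangle\le3b$. Hence $\|e_t\|\le R+b+3b/\sigma=O(b)$, which bounds the whole trajectory. ∎

### A.6 Almost every linear perturbation is nondegenerate

For each stratum $M$, the normal bundle $\{(x,N):x\in M,\ N\perp\mathcal T_x\}$ is a $C^1$ manifold of dimension $d$. Call $(x,N)$ *bad* if $N$ lies on the boundary, relative to $\mathcal T_x^\perp$, of the cone of inward normals at $x$.

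The bad set is semialgebraic and hence measurable. It meets each fiber in the boundary of a convex set, so it is null by Fubini's theorem. Its image under the locally Lipschitz map $(x,N)\mapsto N-\nabla F(x)$ is therefore null in $\mathbb R^d$. Every $\lambda$ that gives a degenerate problem lies in one of these finitely many images. This completes the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 2

We begin with a change of variables that is also used in Appendix C. Suppose that $C$ is a closed convex cone and $f_i=\frac12\|x\|^2+\langle g_i,x\rangle$. For a horizon $T'\le T$, put
$$Q_t=\prod_{r=t+1}^{T'}(1-\alpha_r),\qquad p_t=\alpha_tQ_t,\qquad X_t=Q_tx_t.$$
Then $p_t\ge0$, $\sum_tp_t=1-Q_0$ and $X_{T'}=x_{T'}$. Projection onto a cone is positively homogeneous, so
$$X_t=\Pi_C(X_{t-1}-p_tg_{i_t})=X_{t-1}-p_tg_{i_t}+\nu_t.\tag{14}$$
Here $\nu_t$ is an inward normal at $X_t$, and $\|\nu_t\|\le p_t\|g_{i_t}\|$. Because $C$ is a cone, $\langle\nu_t,x\rangle\ge0$ for all $x\in C$.

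Now take the wedge of Theorem 2, with slope $\beta=1/\sqrt{2T}$. Write $X_t=(V_t,W_t)$ and $\delta=V_{T'}$. Testing $\nu_t$ against $(1,\pm\beta)$ gives $\nu_t^v\ge\beta|\nu_t^w|$. Hence $V_t$ is nondecreasing from $Q_0$ to $\delta$, and
$$|W_t|\le\beta\delta,\qquad\sum_t|\nu_t^w|\le\frac{\delta-Q_0}\beta.$$
The $w$-coordinate of (14) gives $p_t\le|W_t|+|W_{t-1}|+|\nu_t^w|$. Summing,
$$1-Q_0\le2T\beta\delta+\frac{\delta-Q_0}{\beta}.$$
Since $\beta\le1$, this implies $1\le\delta(2T\beta+1/\beta)=\delta\sqrt{8T}$.

As $T'$ was arbitrary, every iterate has first coordinate at least $1/\sqrt{8T}$. So does every convex combination of the iterates. ∎

## Appendix C: Proof of Theorem 3

### C.1 Normals of the power cone

Every inward normal $\nu$ at a point $(u,v,w)\in C_\gamma$ satisfies
$$\nu^u,\nu^v\ge0,\qquad|\nu^w|\le\sqrt2\,(\nu^u)^\gamma(\nu^v)^{1-\gamma},\qquad(1-\gamma)\,u\nu^u=\gamma\,v\nu^v.\tag{15}$$
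For the first property, test $\nu$ against $(1,0,0)$ and $(0,1,0)$.

For the second, test it against the two points of $C_\gamma$ with first coordinates $\gamma/\nu^u$ and $(1-\gamma)/\nu^v$ and the largest allowed $|w|$. Then use $\gamma^\gamma(1-\gamma)^{1-\gamma}\ge\frac12$. If $\nu^u$ or $\nu^v$ is zero, first add a small multiple of $(1,1,0)$ to $\nu$ and pass to the limit.

For the third, the curve $(e^{(1-\gamma)\tau}u,\,e^{-\gamma\tau}v,\,w)$ stays in $C_\gamma$. Its inner product with $\nu$ is therefore stationary at $\tau=0$.

### C.2 A small error forces small fluctuations

Use (14) with $T'=T$, and write $X_t=(U_t,V_t,W_t)$ and $\delta=V_T$. As before, $V_t$ is nondecreasing from $Q_0$ to $\delta$, and $\sum_t\nu_t^v\le\delta$. If $Q_0>\frac12$, then $\|x_T\|>\frac12$ and the lower bound holds. So assume $\sum_tp_t\ge\frac12$.

Multiply $U_t-U_{t-1}=\nu_t^u-p_t$ by $U_t$ and sum over $t$. Since $U_0=0$, the left side sums to at least $U_T^2/2\ge0$. By (15),
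$$\sum_tp_tU_t\le\sum_tU_t\nu_t^u=\frac\gamma{1-\gamma}\sum_tV_t\nu_t^v\le\frac\gamma{1-\gamma}\,\delta^2.$$
Also $\sum_t\nu_t^u\le\sqrt2$, and feasibility gives $|W_t|\le\sqrt2\,U_t^\gamma\delta^{1-\gamma}$. Hölder's inequality now yields
$$\sum_t|\nu_t^w|\le2\,\delta^{1-\gamma},\qquad\sum_tp_t|W_t|\le c\,\delta^{1+\gamma},\tag{16}$$
where $c$ depends only on $\gamma$.

### C.3 The fluctuations cannot be small

**Lemma 4.** *For every integer $1\le\ell\le n/2$,*
$$\frac1{9\sqrt\ell}\le\frac{32T}\ell\,\mathbb E\sum_tp_t|W_t|+\mathbb E\sum_t|\nu_t^w|.$$

*Proof.* The run depends on the order only through the signs $\varepsilon_{i_t}$. By relabeling invariance, we may take $\varepsilon$ to be a uniform balanced sign vector, independent of the order. We generate it by choosing a uniform perfect matching of the labels and giving each pair opposite signs, with independent fair orientations. Condition on the order.

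*Windows.* Lay intervals of lengths $p_1,\dots,p_T$ end to end, starting at $0$. Put $h=\ell/(16T)\le\frac1{32}$. Mark the points $\tau,\tau+h,\tau+2h,\dots$ in their union, with $\tau$ uniform on $(0,h)$ and independent of everything else. Let $t_k$ be the index of the interval containing the $k$-th mark, and put $t_0=0$.

Call $(t_{k-1},t_k]$ a *window*, and let $m_k$ be the sum of its weights $p_t$. Then $\sum_km_k\ge\frac12-h$. In each nonempty window, the steps other than the last have total weight at most $h$. Call a window *long* if it has more than $\ell$ steps. There are at most $T/\ell$ long windows.

*One window.* Let $\pi_i$ be the total weight that label $i$ receives in window $k$. Choose a set $S$ of exactly $\ell$ labels. If the window is not long, let $S$ contain all of its labels. If it is long, let $S$ contain its last label. In both cases,
$$\sum_{i\in S}\pi_i\ge m_k-h\mathbf 1_{\rm long}.$$
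Write $i'$ for the partner of $i$ in the matching. Khinchin's inequality [21] states that $\mathbb E|\sum_j\pm c_j|\ge\|c\|_2/\sqrt2$ for independent fair signs. At most $\ell$ pairs meet $S$, so Cauchy–Schwarz gives
$$\mathbb E\Big|\sum_i\pi_i\varepsilon_i\Big|\ge\frac1{\sqrt{2\ell}}\,\mathbb E\sum_{i\in S}(\pi_i-\pi_{i'})=\frac1{\sqrt{2\ell}}\cdot\frac n{n-1}\Big(\sum_{i\in S}\pi_i-\frac\ell nm_k\Big).$$
The left side is nonnegative and $\ell\le n/2$, so it is at least $(m_k/2-h\mathbf 1_{\rm long})/\sqrt{2\ell}$.

*All windows.* Summing over $k$,
$$\mathbb E\sum_k\Big|\sum_{t_{k-1}<t\le t_k}p_t\varepsilon_{i_t}\Big|\ge\frac{\frac14-\frac1{64}-\frac1{16}}{\sqrt{2\ell}}\ge\frac1{9\sqrt\ell}.$$
By (14) and $W_0=0$, the sum inside the expectation is at most $2\sum_k|W_{t_k}|+\sum_t|\nu_t^w|$. On average over $\tau$, interval $t$ contains $p_t/h$ marks. So the average of $\sum_k|W_{t_k}|$ is $h^{-1}\sum_tp_t|W_t|$, and the lemma follows. ∎

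### C.4 The lower bound

Let $r^2=\mathbb E\delta^2\le\mathbb E\|x_T\|^2$. By Lemma 4, (16) and Jensen's inequality,
$$\frac1{9\sqrt\ell}\le\frac{32cT}\ell\,r^{1+\gamma}+2r^{1-\gamma}\qquad(1\le\ell\le n/2).$$
In particular $r>0$. If $36r^{1-\gamma}>1$, then $r$ is bounded below by a constant and we are done. Otherwise choose
$$\ell=\min\Big\{\frac n2,\ \big\lfloor(36r^{1-\gamma})^{-2}\big\rfloor\Big\}\ge1.$$
Then $2r^{1-\gamma}\le1/(18\sqrt\ell)$, so $r^{1+\gamma}=\Omega(\sqrt\ell/T)$. There are two cases.

- If $\ell=n/2$, then $r^2=\Omega\big((n/T^2)^{1/(1+\gamma)}\big)$.
- Otherwise $\sqrt\ell=\Omega(r^{\gamma-1})$, and so $r^2=\Omega(1/T)$.

### C.5 The matching upper bound

For (6), the model process has $\tilde C=C_\gamma$. The vector $z$ points along the $u$-axis, and $s_t$ lies on the $w$-axis. Hence $\langle N_t-z,e_t\rangle\le b|N_t^w|$, and the $v$-coordinate of $e_t$ equals $\operatorname{avg}_t(N^v)$. By (4), (15), $\|N_t\|\le2$ and Hölder's inequality,
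$$\|e_t\|^2\le2b\operatorname{avg}_t(|N^w|)\le6b\,\big(\operatorname{avg}_t(N^v)\big)^{1-\gamma}\le6b\,\|e_t\|^{1-\gamma}.$$
Thus $\|y_t\|\le b+(6b)^{1/(1+\gamma)}$. Lemma 2 and Jensen's inequality give $\Gamma=\tilde O\big((n/T^2)^{1/(1+\gamma)}\big)$. Combining this with $\Gamma\le5a$ in Lemma 1 completes the proof. ∎

## Appendix D: Proof of Corollary 1

The upper bound is the smaller of the bounds in Theorem 1(a) and 1(c).

For the lower bound, the map
$$(u,v,w)\mapsto\begin{pmatrix}u&w/\sqrt2\\ w/\sqrt2&v\end{pmatrix}$$
is an isometry from $C_{1/2}$ onto the $2\times2$ positive semidefinite cone. Place the initial point and the linear terms of (6) in the upper-left block of an $m\times m$ matrix, and use the full Frobenius norm in the quadratic term. Gradient steps and projections keep all other entries at zero. The run therefore coincides with that of Theorem 3 for $\gamma=\frac12$. Rescaling the variable and the objective fits this instance to any given positive $\mu,G,D$ and any $L\ge\mu$, and changes only the constant. ∎
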